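# One Good Iterate: A Simpler Convergence Proof for Composable Mixed-Precision Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A nested mixed-precision solver can stop in many ways, and this complicates its analysis. Li and Bajaj recently proved a recursive convergence theorem for CAMPS, their framework of solver trees built from refinement adapters, casts, and flexible Krylov nodes. Under the standard rounding model, residual bounds at the leaves and one contraction condition per iterative node give a residual bound at the root. When the root is an adapter, they also give a rate and a limiting accuracy. The original proof uses five auxiliary results, follows an adapter through each of its exits, and treats Krylov nodes separately. We give a shorter proof, with the same constants and a single lemma for both kinds of node. The part of the residual above the rounding floor never grows, whichever corrections are kept. Thus, one good iterate anywhere in a run bounds the output. The original restrictions remain: damping and the energy test are off, no attempt ends in failure, and a Krylov node's own arithmetic is exact apart from its restart residuals. The theorem's informal clause on fallback recovery is proved with the iteration count started from the retained residual.

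## 1 Introduction

Low-precision arithmetic lets a linear solver move less data and compute faster, but it limits the accuracy of each solve. Iterative refinement recovers the accuracy. It evaluates the residual $b-Ax$ in a higher precision, asks a cheaper solver for a correction, and adds the correction to $x$. Its analysis typically ends in an inequality
$$R'\le\lambda R+\omega,\qquad 0\le\lambda<1,$$
between the residual or error norms before and after a step [9, 6, 3, 1].

Li and Bajaj [8] package refinement as an *adapter* between two precisions and nest adapters to any depth. They show that the nested solver is well defined (their Theorem 1). Their convergence guarantee for a whole tree is the recursive convergence theorem (their Theorem 4), which is the subject of this paper. Its difficulty comes from the control logic. An adapter tests every correction with rounded norms. It may discard a correction, switch to another child, report stagnation, or run out of attempts before it has accepted many corrections.

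This paper avoids following a run to its end. The inequality above says that the excess of $R$ over $\omega/(1-\lambda)$ cannot grow when a correction is kept. It also cannot grow when a correction is discarded. Thus, any bound at or above this floor holds for the output as soon as it holds for one iterate. Every run supplies such an iterate: it completes its budget of accepted corrections, passes the stopping test, or observes slow progress. What happens afterward does not matter.

The paper contributes the following:

- A self-contained proof of the recursive convergence theorem (Theorem 1 below) from two one-line inequalities and one lemma. The closure theorem is included as Proposition 1.
- A lemma that makes no assumption on how corrections are accepted or when a run stops. It covers adapters and restarted FGMRES together.
- A product formula for crossing a precision boundary, which removes the need to bound the size of a child's output.

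One clause of the original theorem, on recovery after a rejection, is informal. Section 4.5 states the version that we prove.

## 2 Related Work

The proof uses familiar tools. This section says where they come from, and Table 1 in the appendix compares the two proofs step by step.

**Iterative refinement and its analysis.** The rounding analysis of refinement goes back to Wilkinson [14] and Moler [9]. Jankowski and Woźniakowski [6], Higham [3], and Carson and Higham [1] treat general correction solvers. Kiełbasiński [7] studied a recursive cascade of refinements in variable precision. Keeping an error bound invariant along an affine recurrence is standard, and an example is Lemma 2.1 of Smoktunowicz, Kierzkowski, and Wróbel [12]. The same idea appears in control theory in the study of input-to-state stability [5].

**Composition of relative errors.** Successive relative errors $\epsilon_i$ combine into $\prod_i(1+\epsilon_i)-1$. This rule is classical [14, 4], and Olver [10] built an error arithmetic on a logarithmic form of it. We apply it to a chain of right-hand sides.

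**Flexible and restarted Krylov methods.** FGMRES is due to Saad [11]. The view of restarted GMRES as refinement goes back at least to Turner and Walker [13]. Güttel and Nyman [2] bound the progress of FGMRES over many steps when its inner solver reduces residuals by a fixed factor. We need only the bound from the first direction of a cycle, which Li and Bajaj also use.

**The closest prior art.** To our knowledge, the proof in [8] is the only earlier proof of the theorem. The definitions, the statement, and the constants are theirs. Our estimates for an evaluated residual, for a slow attempt, and for the final backward error are also their calculations, and we derive them again in full. They also note that the residual stays in a ball after a rejection. That observation is the nearest precedent for our argument.

**Positioning of this paper.** The original proof is already elementary, and our gain is in its structure. We make invariance the main step and apply it to every bound. This removes the analysis of exit statuses and the second analysis for FGMRES. The product formula removes the output-size lemma and the propagation theorem. No result of [8] is used in our proofs.

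## 3 Grammar

All norms are 2-norms. Format $F_p$ has unit roundoff $u_p$, and $Q_p$ rounds to it. Each level stores a nonsingular $n\times n$ matrix $A_p$. A node at precision $p$ maps $g\in F_p^n$ to an approximate solution of $A_py=g$ in $F_p^n$. The finite trees of [8] are generated by
$$S_p::=\mathrm{Base}_p\ \mid\ \mathrm{Cast}_{p\leftarrow q}[S_q]\ \mid\ \mathrm{IR}^{J,\tau}_{p\leftarrow q}[S_q]\ \mid\ \mathrm{FGMRES}_p[S_p],\qquad F_q\subset F_p .$$

A base node is any solver. To *cross an edge* with a vector $g$ means to compute $s^{-1}S_q(Q_q(sg))$, where $s$ is a power of two. A cast crosses its edge once with $s=1$. The adapter $\mathrm{IR}$ is described in Section 4.1.

An FGMRES node starts from zero, has an iteration cap, and works in cycles. A cycle evaluates the residual $\hat r$ of the current iterate and takes $S_p(\hat r/\|\hat r\|)$ as its first direction. It then adds to the iterate a vector $d$ that minimizes $\|\hat r-A_pd\|$ over the span of the directions it has formed. A cycle shortened by breakdown or by the cap counts if its minimizer is added.

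## 4 Adapter

This section describes the adapter, gives the two inequalities that drive the proof, and states the results. At a fixed node we drop the subscript $p$ and write
$$r(y)=g-Ay,\qquad R(y)=\|r(y)\|,\qquad \hat r(y)=\mathrm{fl}(g-Ay),\qquad \rho(y)=\mathrm{fl}(\|\hat r(y)\|).$$

### 4.1 Adapter algorithm

An iterate passes the *stopping test* if
$$\rho(y)\le\tau\,\mathrm{fl}(\|g\|)+\mathrm{atol},\qquad \tau,\mathrm{atol}\ge0 .$$
Algorithm 1 is the adapter of [8] with damping and the energy test off, as their theorem requires.

> **Algorithm 1.** The adapter $\mathrm{IR}^{J,\tau}_{p\leftarrow q}[S]$ on input $g$. Every exit returns the current $y$.
>
> 1. Set $y=0$. Now, and immediately after each accepted attempt, exit with *Success* if $y$ passes the stopping test.
> 2. *Attempt.* Cross the edge to the active child with $\hat r(y)$ to obtain $d$, and form $y'=\mathrm{fl}(y+d)$. Exit with *Failure* if the converted residual is zero or not finite, or if the child's output is not finite.
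> 3. *Acceptance.* Set $y\leftarrow y'$ if $\rho(y')\le(1+\sigma u)\rho(y)$, where $\sigma\ge0$. If a progress threshold $\varrho\in(0,1)$ is set, require $\rho(y')\le\varrho\,\rho(y)$ instead. When the test fails, keep $y$ and either exit with *Rejected* or switch, at most once, to a fallback child. The fallback may run in precision $p$.
> 4. *Stagnation (optional).* Exit with *Stagnated* after a set number of consecutive accepted attempts that each leave $\rho$ above $\rho_{\rm stag}>0$ times its previous value.
> 5. Exit with *Max-Steps* after $J$ attempts. Otherwise, go to step 2.

Let $\varrho_*$ be the minimum of $1$ and those thresholds $\varrho,\rho_{\rm stag}$ that are in use. We call an attempt *slow* if $\rho(y')>\varrho_*\rho(y)$. An attempt that is not slow is accepted and does not count toward stagnation. In the absence of *Failure*, this gives the one fact that we need about steps 3 to 5.

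> **(C)** Until a slow attempt occurs, the adapter accepts every attempt, and it exits only by passing the stopping test or by using all $J$ attempts.

### 4.2 The excess over the floor

Let $0\le\lambda<1$, $\omega\ge0$, and $R_\infty=\omega/(1-\lambda)$. The inequality $R'\le\lambda R+\omega$ is the same as
$$R'-R_\infty\le\lambda\,(R-R_\infty). \tag{1}$$
After $t$ such steps, $R_t\le\lambda^tR_0+(1-\lambda^t)R_\infty$. Also, if $M\ge R_\infty$ and $R\le M$, then $R'\le M$. In other words, **a bound at or above the floor persists once it holds.**

### 4.3 Arbitrary-layer composition

The closure theorem needs only (1) and the types in the grammar.

**Proposition 1 (Closure; Theorem 1 of [8]).** *Take a finite solver tree whose Krylov nodes are flexible. Insert adapters at any set of compatible edges, each returning a vector in its parent's format. Then every node returns a vector of its own format after bounded work, and any adapter or flexible Krylov node can call an adapter as its child. Suppose that the exact residuals of the accepted iterates at an edge satisfy $R_{t+1}\le\eta R_t+\Omega$ with $0\le\eta<1$ and $\Omega\ge0$. Then, at any depth, after $j$ accepted corrections,*
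$$R_j\le\eta^jR_0+\frac{1-\eta^j}{1-\eta}\,\Omega .$$

Appendix A.2 gives the proof.

### 4.4 Child-to-parent propagation

Suppose that $w$ approximates $v$ with relative error $\eta$, meaning $\|v-w\|\le\eta\|v\|$. For any vector $r$, the triangle inequality gives
$$\|r-w\|\le\|r-v\|+\eta\|v\|\le\eta\|r\|+(1+\eta)\|r-v\|. \tag{2}$$
In particular, successive relative errors $\epsilon$ and $\eta$ combine into $(1+\epsilon)(1+\eta)-1$.

Crossing an edge makes three relative errors. They are a conversion error $\epsilon_{pq}$, the child's error $\theta$, and a matrix mismatch $\delta_{pq}=\|A_p-A_q\|\,\|A_q^{-1}\|$. We therefore set
$$T_{pq}(\theta)=(1+\epsilon_{pq})(1+\theta)(1+\delta_{pq})-1. \tag{3}$$
This expands to $\epsilon_{pq}+(1+\epsilon_{pq})[\theta+(1+\theta)\delta_{pq}]$, the form used in [8]. For a fallback child in the parent's precision, $\epsilon_{pp}=\delta_{pp}=0$.

### 4.5 Guarantees for arbitrary hierarchies

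**Rounding model and notation.** We work in the model of [8], without overflow or harmful underflow. Let $\gamma_k=ku/(1-ku)$ for $ku<1$, and let $\gamma=\gamma_{n+1}$. Absolute values are entrywise.

- **(M1)** $|\hat r(y)-r(y)|\le\gamma(|g|+|A||y|)$.
- **(M2)** $|\mathrm{fl}(y+d)-(y+d)|\le u|y+d|$.
- **(M3)** $(1-\gamma)\|v\|\le\mathrm{fl}(\|v\|)\le(1+\gamma)\|v\|$.
- **(M4)** Scaling and promotion are exact, and $\tilde g=s^{-1}Q_q(sg)$ satisfies $\|g-\tilde g\|\le\epsilon_{pq}\|g\|$ at every crossing.

As in the original proof, the tests compare the evaluated norms without further rounding. Put
$$\kappa=\|A\|\|A^{-1}\|,\qquad \mu=\frac{\|\,|A|\,\|}{\|A\|}\ge1,\qquad \kappa'=\mu\kappa,\qquad a=\gamma\kappa',$$
$$x_g=A^{-1}g,\qquad e=\gamma\bigl(\|g\|+\|\,|A|\,\|\,\|x_g\|\bigr),\qquad U=(1+\gamma)(1+a),\qquad L=(1-\gamma)(1-a).$$
For a factor $\eta\ge0$, and with $\gamma_1\kappa<1$, the constants of [8] are
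$$\hat\eta=\frac{\eta+(1+\eta)a}{1-\gamma_1\kappa},\qquad f=\frac{(1+\eta)e+\gamma_1\|A\|\|x_g\|}{1-\gamma_1\kappa},\qquad \psi=\frac{(1+\eta)\gamma(1+\kappa')+\gamma_1\kappa}{1-\gamma_1\kappa},$$
$$c=\frac{U+2}{\varrho_*L-U\hat\eta},\qquad \tau_+=\frac{\tau(1+\gamma)}{L},\qquad \tau_-=\frac{\tau(1-\gamma)}{1+\gamma}.$$

The floor is $R_\infty=f/(1-\hat\eta)$. The definitions give $\gamma\le a\le\hat\eta$ and $e\le f\le\psi\|g\|$. If $c>0$, then $\hat\eta<1$ because $|L|\le U$, and so $0<L\le1$. The numerator of $c$ is then at least $3$, and its denominator is at most $1-\hat\eta$. Thus,
$$c>0\quad\Longrightarrow\quad \hat\eta<1\ \text{ and }\ cf\ge3R_\infty . \tag{4}$$

**Definition 1 (Corrector).** A node $N$ is a *$\theta$-corrector* if $\|g-AN(g)\|\le\theta\|g\|$ for all finite nonzero inputs whose conversions obey (M4).

**Definition 2 (Loop).** A *loop with factor $\eta$* holds an iterate, initially $y_0$. An attempt from the held iterate $y$ produces a vector $d$ with
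$$\|\hat r(y)-Ad\|\le\eta\|\hat r(y)\|$$
and forms $y'=\mathrm{fl}(y+d)$. The loop may accept $y'$ or keep $y$, and it may stop at any time. No rule is imposed on these choices.

**Lemma 1 (One good iterate).** *Assume (M1)–(M3), and consider a loop with $\gamma_1\kappa<1$ and $\hat\eta<1$. Each bound below holds for the held iterate $y$ and for every later held iterate.*

- **(E1)** *If $y$ is reached by $t$ accepted attempts, then $R\le\hat\eta^{\,t}R(y_0)+R_\infty$.*
- **(E2)** *If $y$ passes the stopping test, then $R\le\tau_+\|g\|+R_\infty+\mathrm{atol}/L$.*
- **(E3)** *If $c>0$ and an attempt from $y$ is slow, then $R\le cf$.*

*Conversely, $y$ passes the stopping test whenever*
$$(1+a)R(y)+f\le\tau_-\|g\|. \tag{5}$$
*If the updates are exact, so that $y'=y+d$, the lemma holds with $\gamma_1$ replaced by $0$ throughout.*

**Theorem 1 (Recursive convergence; Theorem 4 of [8]).** *Assume (M1)–(M4) and $\mathrm{atol}=0$. Label the nodes of a finite solver tree, starting at the leaves, as follows.*

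**(R1)** *Base node. Its label is any $\theta$ for which it is a $\theta$-corrector.*

**(R2)** *Cast edge. With child $S$, its label is $T_{pq}(\theta(S))$.*

**(R3)** *Adapter edge (Algorithm 1). Put $\eta=T_{pq}(\theta(S))$. Assume that the promoted corrections of any fallback child also have relative residual at most $\eta$, and that no attempt ends in Failure. If $\gamma_1\kappa<1$ and $c>0$, the label is*
$$\max\{\hat\eta^{\,J},\tau_+\}+c\,\psi .$$

**(R4)** *Flexible Krylov node. Put $\theta=\theta(S)$, and assume $\hat\theta=\theta+(1+\theta)a<1$. Assume that the Arnoldi process, the least-squares solve, and the update are exact, and that restart residuals obey (M1) and (M3). Suppose that the node exits only by passing the stopping test with tolerance $\tau_K$ or after at least $k_{\min}$ cycles. The label is*
$$\max\Bigl\{\hat\theta^{\,k_{\min}},\ \frac{\tau_K(1+\gamma)}{L}\Bigr\}+\frac{(1+\theta)\gamma(1+\kappa')}{(1-\hat\theta)(1-a)} .$$

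*Then the following statements hold. In (ii) and (iii), the root is an adapter that satisfies (R3), and the constants are those of the root with $g=b\ne0$.*

**(i) Closure.** *Every labeled node $N$ is a $\theta(N)$-corrector. In particular, a labeled root returns $x$ with $\|b-Ax\|\le\theta(\mathrm{root})\|b\|$. A nonzero absolute tolerance at an adapter adds $\mathrm{atol}/L$ to that adapter's residual bound.*

**(ii) Rate and termination.** *Let $R_0=\|b\|$. The residual after $t$ accepted corrections satisfies*
$$R_t\le\hat\eta^{\,t}R_0+\frac{f}{1-\hat\eta}. \tag{6}$$
*Suppose also that the tolerance is above the floor, in the sense that*
$$\tau_-\|b\|\ge[(1+a)c+1]\,f. \tag{7}$$
*Let $K$ be the least nonnegative integer with*
$$(1+a)\hat\eta^{\,K}R_0\le\tau_-\|b\|-\Bigl[\frac{1+a}{1-\hat\eta}+1\Bigr]f .$$
*Then no attempt is rejected. If $J\ge K$, the root returns Success within $K$ attempts. If $J<K$, it returns Success, or it returns Max-Steps with (6) valid at $t=J$.*

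*For recovery, suppose instead that the root switches to its fallback after $j$ attempts, holding $y^\circ$. Recompute the constants from the fallback's own factor $\eta_{\rm f}\le\eta$. If (7) holds for them, the same conclusions hold for the rest of the run, with budget $J-j$ and $R_0=R(y^\circ)$. One may keep $R_0=\|b\|$ if the original floor satisfies $R_\infty\le\|b\|$, and in particular if $\theta(\mathrm{root})<1$.*

**(iii) Limiting accuracy.** *If $\tau=0$ and $\hat\eta^{\,J}\|b\|\le f$, the output satisfies $\|b-Ax\|\le cf$. With $B=c\,[(1+\eta)\gamma\mu+\gamma_1]/(1-\gamma_1\kappa)$ and $\kappa B<1$, it also satisfies*
$$\beta_2(x):=\frac{\|b-Ax\|}{\|A\|\|x\|+\|b\|}\le\frac{B}{1-\kappa B}.$$

Appendices A.3 and A.4 prove the lemma and the theorem. In (iii), $B=O(\mu nu)$ when $c$ and $1/(1-\gamma_1\kappa)$ stay bounded, so the root's precision sets the order of the bound.

**Scope of these results.** The recovery clause in [8] does not say from which residual the fallback's count starts, and the proof there does not treat it. We start the count from the retained residual. If the clause is read as starting from $\|b\|$, we obtain it only under the stated condition $R_\infty\le\|b\|$. When that condition fails, the original bound (6) is weaker than the residual of the zero vector. The rest of the theorem needs no added hypothesis.

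The proof also yields slightly smaller labels in (i):

- The mismatch $\delta_{pq}$ can be replaced by $\|I-A_pA_q^{-1}\|$.
- The label in (R3) can be replaced by the larger of $\max\{\hat\eta^{\,J},\tau_+\}+\psi/(1-\hat\eta)$ and $c\psi$.
- The factor $1/(1-a)$ can be dropped from the second summand in (R4).

## 5 Conclusion & Future Extensions

This paper derived the recursive convergence theorem for CAMPS from two facts. Relative errors compose by a product rule, and a residual bound at or above the floor persists. The first fact carries a child's guarantee to its parent. The second carries a bound from one iterate to the output.

**What the acceptance test contributes.** When every child contracts, the proof does not use the test to keep the residual small. It only needs the test not to interrupt the run above the level $cf$. Thus, the bound in (R3) holds for any control policy that satisfies (C). This includes a policy that switches many times among children with factor at most $\eta$.

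**Limitations.** The conditions are sufficient, and the constants are worst-case bounds. We do not cover damping or the energy test. We also do not analyze rounding inside the Arnoldi process. By Lemma 1, such an analysis would need to supply a small enough factor $\eta$ for one computed cycle.

## References

[1] E. Carson and N. J. Higham. Accelerating the solution of linear systems by iterative refinement in three precisions. *SIAM J. Sci. Comput.* 40 (2018), A817–A847.

[2] S. Güttel and L. Nyman. Flexible GMRES converges in two phases. arXiv:2604.27971, 2026.

[3] N. J. Higham. Iterative refinement for linear systems and LAPACK. *IMA J. Numer. Anal.* 17 (1997), 495–509.

[4] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[5] Z.-P. Jiang and Y. Wang. Input-to-state stability for discrete-time nonlinear systems. *Automatica* 37 (2001), 857–869.

[6] M. Jankowski and H. Woźniakowski. Iterative refinement implies numerical stability. *BIT* 17 (1977), 303–311.

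[7] A. Kiełbasiński. Iterative refinement for linear systems in variable-precision arithmetic. *BIT* 21 (1981), 97–103.

[8] K. Li and C. Bajaj. CAMPS: Composable Adapters for Mixed-Precision Solvers. arXiv:2611.33703, 2026.

[9] C. B. Moler. Iterative refinement in floating point. *J. ACM* 14 (1967), 316–321.

[10] F. W. J. Olver. A new approach to error arithmetic. *SIAM J. Numer. Anal.* 15 (1978), 368–393.

[11] Y. Saad. A flexible inner-outer preconditioned GMRES algorithm. *SIAM J. Sci. Comput.* 14 (1993), 461–469.

[12] A. Smoktunowicz, J. Kierzkowski, and I. Wróbel. Numerical stability of iterative refinement with a relaxation for linear systems. arXiv:1512.04246, 2015.

[13] K. Turner and H. F. Walker. Efficient high accuracy solutions with GMRES(m). *SIAM J. Sci. Stat. Comput.* 13 (1992), 815–825.

[14] J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

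## A Supplementary Details

### A.1 Comparison with the prior proof

**Table 1.** The steps of the two proofs. Numbers in the middle column refer to [8].

| Step | Li and Bajaj | This paper |
|---|---|---|
| Crossing an edge | An output-size bound (Lemma 2) inserted into a propagation theorem (Theorem 2) | Inequality (2) |
| One correction | An implicit inequality solved for the new residual (Lemma 3), and a second recurrence for FGMRES | Inequality (2), once for both node types |
| Output of an adapter | Lemma 1 and Proposition 2, then arguments for *Success*, *Max-Steps*, *Rejected*, *Stagnated*, and runs that continue after a rejection | One estimate for each term of the bound, carried to the output by (1) |
| Output of FGMRES | Arguments for completed cycles, breakdown, the tolerance exit, and truncation | The same lemma with $\gamma_1=0$ |

### A.2 Proof of closure

*Proof of Proposition 1.* Use induction on the height of a node. An internal node calls its children a bounded number of times and returns a vector in its own format. It uses only the vectors that the children return, so it does not need them to be linear or to stay the same between calls. The residual bound is (1) applied $j$ times. ∎

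### A.3 Proof of the loop lemma

*Proof of Lemma 1.* Every vector $z$ satisfies
$$\|z-x_g\|\le\|A^{-1}\|\,R(z). \tag{8}$$
With (M1), this gives
$$\|\hat r(y)-r(y)\|\le aR(y)+e. \tag{9}$$

Apply (2) to the vectors $r(y)$, $\hat r(y)$, and $Ad$. By (9),
$$R(y+d)\le[\eta+(1+\eta)a]\,R(y)+(1+\eta)e .$$
For an exact update, this is $R(y')\le\hat\eta R(y)+f$ with $\gamma_1=0$. For a rounded update, (M2) and (8) give
$$R(y')\le(1+u\kappa)R(y+d)+u\|A\|\|x_g\|\le\hat\eta R(y)+f, \tag{10}$$
because $u\le\gamma_1$ and $1+u\kappa\le1/(1-\gamma_1\kappa)$.

Thus, every trial satisfies (1) with $\lambda=\hat\eta$, and a discarded trial changes nothing. The three bounds in the lemma are at least $R_\infty$, the last one by (4). They therefore persist, and it is enough to prove each of them at $y$ itself.

Bound (E1) follows from (1). For the others, (M3), (9), and $e\le f$ give, for every held or trial iterate $z$,
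$$LR(z)-(1-\gamma)f\ \le\ \rho(z)\ \le\ UR(z)+(1+\gamma)f. \tag{11}$$

If $y$ passes the stopping test, the lower bound in (11) gives
$$LR(y)\le\tau(1+\gamma)\|g\|+\mathrm{atol}+(1-\gamma)f .$$
Dividing by $L$ proves (E2), since $f/(1-a)\le R_\infty$.

If an attempt from $y$ is slow, (10) and (11) give
$$\varrho_*\bigl[LR(y)-(1-\gamma)f\bigr]<U\bigl[\hat\eta R(y)+f\bigr]+(1+\gamma)f .$$
Since $\varrho_*\le1$, we get $(\varrho_*L-U\hat\eta)R(y)<(U+2)f$, which proves (E3).

Finally, (5) and the upper bound in (11) give $\rho(y)\le\tau(1-\gamma)\|g\|\le\tau\,\mathrm{fl}(\|g\|)$. ∎

### A.4 Proof of recursive convergence

*Proof of Theorem 1.* **(i)** Use induction on the height. Base nodes are correctors by hypothesis. Let the child $S$ be a $\theta$-corrector.

*Cast.* Let $d$ be the result of crossing the edge with $g$. In the chain
$$g,\qquad\tilde g,\qquad A_qd,\qquad A_pd,$$
each vector approximates the previous one, with relative errors $\epsilon_{pq}$, $\theta$, and $\delta_{pq}$. The first is (M4). The second is the child's bound divided by $s$. The third follows from $A_qd-A_pd=(I-A_pA_q^{-1})A_qd$ and $\|I-A_pA_q^{-1}\|\le\delta_{pq}$. Applying (2) twice gives $\|g-A_pd\|\le T_{pq}(\theta)\|g\|$, which proves (R2).

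*Adapter.* By the same bound with $\hat r(y)$ in place of $g$, the adapter is a loop with factor $\eta$ and $R(y_0)=\|g\|$. By (C), it accepts $J$ attempts, passes the stopping test, or makes a slow attempt. Lemma 1 therefore bounds its output by
$$R\le\max\Bigl\{\max\{\hat\eta^{\,J},\tau_+\}\,\|g\|+R_\infty,\ \ cf\Bigr\}. \tag{12}$$
Since $R_\infty\le cf\le c\psi\|g\|$, this proves (R3). The statement about $\mathrm{atol}$ comes from (E2).

*Krylov node.* The search space of a cycle contains $\|\hat r\|\,S(\hat r/\|\hat r\|)$, so its minimizer satisfies $\|\hat r-Ad\|\le\theta\|\hat r\|$. The node is thus a loop with factor $\theta$ and exact updates. With $\gamma_1=0$, we have $\hat\eta=\hat\theta$ and
$$R_\infty\le\frac{(1+\theta)\gamma(1+\kappa')}{1-\hat\theta}\,\|g\| .$$
Either (E1) applies with $t=k_{\min}$, or (E2) applies with $\tau=\tau_K$. This proves (R4).

**(ii)** Bound (6) is (E1). By (7), every iterate with $R\le cf$ satisfies (5), so the adapter stops there without another attempt. By (E3), no attempt is slow. By (C), all attempts are accepted, and the only exits are *Success* and *Max-Steps*.

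The integer $K$ exists because of (7) and $cf>R_\infty$. Its definition says that the bound (6) at $t=K$ implies (5). Thus, the root succeeds by attempt $K$ if its budget allows.

Lemma 1 permits any starting iterate, and lowering $\eta$ preserves $c>0$. The same argument therefore applies to the fallback run with $y_0=y^\circ$, and with any upper bound on $R(y^\circ)$ as $R_0$. If the original floor is at most $\|b\|$, the initial bound $R\le\|b\|$ persists, so $R(y^\circ)\le\|b\|$. This covers $\theta(\mathrm{root})<1$, because $R_\infty\le c\psi\|b\|\le\theta(\mathrm{root})\|b\|$.

**(iii)** Here $\tau_+=0$, and $\hat\eta^{\,J}\|b\|+R_\infty\le2R_\infty\le cf$ by (4). Thus, (12) gives $R(x)\le cf$. Using $\mu\ge1$ and then (8),
$$R(x)\le cf\le B\bigl(\|b\|+\|A\|\|x_b\|\bigr)\le B\bigl(\|b\|+\|A\|\|x\|\bigr)+\kappa B\,R(x).$$
Moving the last term to the left gives the bound on $\beta_2(x)$. ∎
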